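# Tight Speed–Range Trade-offs for $k$ Connected Robots Serving Moving Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*— A team of $k$ robot servers of speed $v$ must keep a set of unit-speed clients in $\mathbb R^d$ connected. At each moment we compare the radio range that the team needs with the range of the best placement of $k$ servers for the current client positions. For every fixed $d$, every $k$ and every $v\ge3$, we prove that the best ratio an online controller can guarantee, over any number of clients and all trajectories, has order**

$$\rho(k,v)=h^{-(1-1/d)}\max_{1\le j\le d}\frac{k^{1-1/j}}{v^{(j-1)/2}},\qquad h=\log_2\Big(2+\min\Big\{v,\frac{k}{v^{d(d-1)/2}}\Big\}\Big).\tag{1}$$

**The upper bound is attained by a deterministic centralized controller whose decisions take polynomial time. The lower bound also holds for randomized controllers. For $v$ above a constant depending on $d$, we also determine the order of the best ratio when the trajectories are known in advance. For $d\ge2$, in both settings, a constant ratio is possible exactly when $v=\Omega(k)$.**

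## I. Introduction

Mobile robots can form a communication backbone for people or vehicles that move on their own. Each client talks to its nearest robot, and the robots forward messages to each other. The smallest radio range that makes this work is the *connected $k$-center* cost of the configuration.

Feldman, Gil, Knepper, Julian and Rus [1] showed how to reoptimize this cost on a small coreset as the clients move, under a limit on the robots' speed. Their guarantee concerns one optimization step. It does not bound the range needed during a mission, because the good placements may be out of reach from where earlier steps left the robots. This paper determines how much range is lost in this way by the best possible controller.

### A. Previous Work

Gil, Feldman and Rus [2] gave algorithms for connected $k$-center, with running time exponential in $k$, together with a time window over which a computed placement remains valid. Tekdas et al. [11] bounded the number of routers needed to connect one user to a base among obstacles.

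Without connectivity, bounded-speed approximations are known for one center [3] and for two centers [4]. For three or more centers in the plane, no finite speed gives any finite ratio [5]. Continuous motion at unbounded speed gives ratio at most 2 [6]. The quantity we study is a Lipschitz stability ratio in the sense of Meulemans et al. [7], who considered spanning trees. Kovalev [8] constructs Lipschitz retractions from $n$-point sets to $k$-point sets, with constants linear in $n$. Other work [9], [10] charges for total movement and service cost, and has no connectivity requirement. We know of no earlier trade-off between speed and ratio for connected $k$-center.

We borrow farthest-point clustering [12] and shallow-light trees [13]. Working in shifts is the usual device of rebuilding in the background. Following the heaviest subcube is modeled on heavy paths [14]. Sizing a fleet by a chain decomposition goes back to [15], [16].

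### B. Our Contributions

*1) **Unknown Trajectories**:* For fixed $d$ and $v\ge3$, Theorems 4.7 and 5.3 show that the optimal ratio is $\Theta(\rho(k,v))$. In the plane this is
$$\Theta\Big(1+\sqrt{\frac{k/v}{\log(2+\min\{v,k/v\})}}\Big).$$
At constant speed the ratio is $\Theta(k^{1-1/d})$, so no controller beats a uniform grid around the clients by more than a constant factor in the worst case. As the speed grows, the dominant term of (1) changes at the thresholds $k=v^{j(j+1)/2}$.

*2) **Known Trajectories**:* For $v$ above a constant depending on $d$, Theorem 6.2 shows that the optimal ratio is $\Theta\big(1+\sqrt{(k/v)/\log(2+k/v)}\big)$ in the plane and $\Theta(1+\sqrt{k/v})$ for $d\ge3$. Thus perfect prediction gains a factor $O(\sqrt{\log k})$ in the plane. In three dimensions, at a large constant speed, it gains a factor $\Theta(k^{1/6})$.

### C. Paper Roadmap

Section II gives the model. Section III describes the online controller and Section IV analyzes it. Section V proves the matching lower bound. Section VI treats known trajectories.

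## II. Problem Statement

For finite sets $P,C\subset\mathbb R^d$, let $r(P,C)=\max_{p\in P}\mathrm{Dist}(p,C)$, and let $b(C)$ be the length of the longest edge of a minimum spanning tree of $C$. As in [1], the cost is
$$rb(P,C)=\max\{r(P,C),b(C)\}.$$
Note that $b(C)$ involves all servers, including those that are idle or in transit.

The clients follow 1-Lipschitz trajectories $p_1,\dots,p_n$ for $t\ge0$. Their positions form the set $P(t)$, and we assume that they are never all at one point. Let $\mathrm{opt}_m(t)$ be the minimum of $rb(P(t),C)$ over $|C|\le m$.

A *controller* of speed $v$ outputs $k$ trajectories that are $v$-Lipschitz, with positions $C(t)$. It chooses the initial positions, and servers may coincide. It is *online* if $C(t)$ depends only on the input up to time $t$. It has *ratio* $\alpha$ if
$$rb(P(t),C(t))\le\alpha\,\mathrm{opt}_k(t)$$
for all $n$, all inputs and all $t$. For a randomized controller, the input is fixed in advance and we take the expectation of the left side. All implicit constants depend only on $d$.

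Write $\mathrm{mst}(Z)$ for the length of a minimum spanning tree of $Z$. We use three standard facts.

- **(F1)** $\mathrm{mst}(Z)$ is at most twice the length of any connected union of segments containing $Z$.
- **(F2)** In a grid of side $s$, only $O(1+\Lambda/s)$ cubes lie within distance $O(s)$ of a tree of length $\Lambda$.
- **(F3)** For any root in $Z$, one can compute in polynomial time a spanning tree of length at most $2\,\mathrm{mst}(Z)$ in which the path from each vertex to the root is at most three times their distance [13].

*Lemma 2.1:*

(a) $\mathrm{opt}_m(t)$ is 1-Lipschitz in $t$, nonincreasing in $m$, and at least $\mathrm{diam}\,P(t)/(m+1)$. Some tree of length at most $m\,\mathrm{opt}_m$ passes within $\mathrm{opt}_m$ of every client.

(b) If a tree of length $\Lambda$ passes within $s$ of every client, then $\mathrm{opt}_m\le s+2\Lambda/m$. Hence $\mathrm{opt}_m\le3(k/m)\,\mathrm{opt}_k$ for $m\le k$.

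(c) In polynomial time one can find $S\subseteq P$ with $r(P,S)\le2\,\mathrm{opt}_m$ and $\mathrm{mst}(S)\le4m\,\mathrm{opt}_m$, and an estimate $\widetilde{\mathrm{opt}}_m\in[\mathrm{opt}_m,10\,\mathrm{opt}_m]$.

*Proof:* Part (a) follows from the definition, using the minimum spanning tree of an optimal placement. For (b), space $m$ servers evenly along a tour of the doubled tree. For (c), farthest-point clustering [12] gives $S$ with $|S|\le m$ and $r(P,S)\le2\,\mathrm{opt}_m$. Join $S$ to the tree of (a) and apply (F1). By (b), $r(P,S)+2\,\mathrm{mst}(S)/m$ is a valid estimate. ■

For a speed parameter $u$ and for $m\ge1$, define
$$\Pi(m)=\prod_{i=0}^{d-1}\max\{1,m/u^i\}=\max_{1\le j\le d}\frac{m^j}{u^{j(j-1)/2}},\qquad \hbar(m)=\log_2\big(2+\min\{u,m/u^{d-1}\}\big).$$
Put $m_0=\min_{1\le j\le d}k^{1/j}v^{(j-1)/2}$, so that $k/\rho(k,v)=m_0h^{1-1/d}$. Changing $k$ or $v$ by a constant factor changes $\rho$ by a constant factor, and $\rho=\Theta(1)$ when $k\le v$.

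*Lemma 2.2:* Let $d\ge2$ and $k\ge v=u\ge1$. Suppose $m\ge1$ and $m=\Theta(m_0h^a)$, where $a\in\{-1/d,\,1-1/d\}$. Then $m=\Omega(u)$, $m=O(k)$, $\hbar(m)=\Theta(h)$ and $\Pi(m)=\Theta(h^{ad}k)$.

*Proof:* We have $u\le m_0\le k$ and $\Pi(m_0)=k$. Let $q=k/u^{d(d-1)/2}$. If $q$ is below a suitable constant, then $h=\Theta(1)$ and $m_0=O(u^{d-1})$, and the claims follow. Otherwise $m_0=q^{1/d}u^{d-1}$. Since $h\le\log_2(2+q)$, the number $m/u^{d-1}$ then lies between $q^{1/(2d)}$ and $q$. This gives the first three claims, and also $\Pi(m)=(m/m_0)^dk$. ■

## III. Algorithms

Our aim is to maintain cost $O(\mathrm{opt}_m(t))$ at speed $O(u)$ with as few servers as possible. Lemma 2.1(b) will turn this into a ratio. Algorithm 1 trades additional servers for a smaller cost.

> **Algorithm 1:** REFINE$(\mathcal A,g)$, for a controller $\mathcal A$ and $g\ge1$
>
> 1. Fix a set $E$ of $O(g^d)$ points in the unit ball, such that every point of the ball is within $1/g$ of $E$.
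> 2. Simulate $\mathcal A$, and let $f(t)$ be its cost.
> 3. For each server $c$ of $\mathcal A$ and each $e\in E$, keep a server at $c(t)+f(t)e$.

For the main construction, let $d\ge2$ and $B=4^d$. Let $u=B^\lambda$ with integer $\lambda\ge1$, and let $m$ be a power of $B$ with $m\ge u$.

### A. Phases

We work in the frame of $p_1$ and stretch time by 2. Then one client rests at the origin, and all clients still have speed at most 1. A server speed $w$ in this frame is at most $2w+1$ in the original frame.

Phase $i$ starts at time $t_i$ and has unit $\theta_i=\widetilde{\mathrm{opt}}_u(t_i)/1000$. We set $t_{i+1}=t_i+\theta_i$. Pretending that the clients stood still before time 0, we arrange that $t_1=0$.

Within a phase, measure time from $t_i$, and measure both time and length in units of $\theta_i$. The phase occupies $[0,13]$ and must cover the clients during $[1,12)$. By Lemma 2.1, throughout $[0,13]$ all clients are within $O(u)$ of the origin, and
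$$87\le\mathrm{opt}_u(t)\le1013,\qquad 29u/m\le\mathrm{opt}_m(t)\le1013.\tag{2}$$
Any phase starting in $[0,13]$ therefore has its unit in $[0.087,10.13]$. So consecutive coverage intervals overlap, and only $O(1)$ phases start during a given one. Also $t_i\to\infty$, since $\mathrm{opt}_u$ has a positive minimum on every compact interval.

Each phase will begin and end with its servers at the origin. Hence $O(1)$ fleets used in rotation suffice, and we describe a single phase.

### B. Jobs and Plans

Let $\tau\le1$ be a power of $B$. A *$\tau$-epoch* is an interval $I=[i\tau,(i+1)\tau)\subseteq[1,12)$ with $i$ an integer. Its *checkpoint* is $(i-1)\tau$, and we write $3I=[(i-1)\tau,(i+2)\tau]$.

A *plan* is a finite rooted tree of *jobs*. A job $\nu$ has a period $\tau_\nu$, which is a power of $B$, and an integer relay budget $n_\nu\ge1$. The root has period 1, and a child has a smaller period than its parent.

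At the checkpoint of each $\tau_\nu$-epoch $I$, the job chooses a finite set $Z$ of *destinations*, which always includes its *base*. It assigns one destination to each child as that child's base during $I$. The base of the root is the origin. A plan is *admissible* if always
$$\mathrm{diam}\,Z=O(u\tau_\nu),\qquad \mathrm{mst}(Z)=O(n_\nu\,\mathrm{opt}_m(t))\ \text{ for all }t\in3I.\tag{3}$$
Its *size* is $\sum_\nu3^{\mathrm{depth}(\nu)}n_\nu$.

A *crew* for $\nu$ consists of three *shifts*, which take the epochs in turn. A shift consists of $n_\nu+1$ servers, called relays, and one crew for each child of $\nu$.

> **Algorithm 2:** DISPATCH$(\nu,I)$, for $I=[t,t+\tau)$ and a shift gathered at its base
>
> 1. At time $t-\tau$, choose $Z$ and compute the tree $T$ of (F3), rooted at the base. Let $\delta=\mathrm{length}(T)/n_\nu$.
> 2. The *posts* are the root and those points of $T$ that lie at a multiple of $\delta$ from the root and have a descendant at distance $\delta$. Distances are measured along $T$. Assign a relay to each post. Spare relays stay at the base.
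> 3. During $[t-\tau,t-\tau/2]$, the relays and the gathered child crews walk out along $T$ at one common speed. Each stops at its post or destination.
> 4. The child crews run DISPATCH for their epochs inside $I$.
> 5. During $[t+3\tau/2,t+2\tau]$, reverse the motion of Step 3.

### C. Resolution Levels

Until the end of Lemma 4.5, assume also $m\le u^d$. The material above and Lemma 4.2 do not need this assumption.

The cubes of *level* $x\ge0$ are the half-open cubes of the standard grid of side $s_x=uB^{-x}$. The *corner* of a cube is its lowest vertex. Let $\tau=\min\{s_x,1\}$. A cube of level $x$ is *active* during a $\tau$-epoch $I$ if it is within $2\tau$ of a client at the checkpoint. Every cube that contains a client during $I$ is active. Every active cube is within $5\tau$ of a client throughout $3I$.

A time $t$ has *scale* $R$ if $R$ is the largest power of $B$ with $R\le\min\{1,\mathrm{opt}_m(t)/29\}$. By (2), $\mathrm{opt}_m(t)=\Theta(R)$, and $R=s_H$ for some $H$ with $\lambda\le H\le\log_Bm$. We run plans for all these $H$ simultaneously. Fix one of them, and put
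$$\sigma=m/B^H=mR/u.$$
The *weight* of a cube $Q$ of level $x\le H-\lambda$ is
$$w(Q)=\frac{\#\{\text{active cubes of level }x+\lambda\text{ inside }Q\}}{\sigma B^{x+\lambda}}.$$
Let $A\ge1$ be the integer constant of Lemma 4.3 below.

Each job other than the root is put *in charge* of a cube $Q$ of a fixed level $x$. Its base is the corner of $Q$, and its period is $s_{x+\lambda+1}$. So at each checkpoint it knows which cubes of levels up to $x+\lambda+1$ will be active during its epoch.

We use four job types, each with budget $m$. Each selects some cubes, takes their corners as destinations, and puts a different child in charge of each cube.

- **START$(j)$**, for $j\le\lambda$, is a root with $AB^j$ children. It selects the active cubes of level $j$.
- **JUMP$(N)$** has $N$ children. It selects the first $N$ active cubes of level $x+\lambda$ inside $Q$, or all of them if there are fewer.
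- **FOLLOW** has one child. It selects the heaviest subcube of $Q$ of level $x+1$.
- **SPLIT** has $B^d$ children. It selects all subcubes of $Q$ of level $x+1$.

Ties are broken lexicographically. A child left without a cube stays at its parent's base, with no other destination, and so do its descendants. We specify a plan by listing the job type at each depth. Jobs at the last depth have no children.

> **Algorithm 3:** PLAIN$(H)$
>
> Write $H=j+(J-1)\lambda$ with $1\le j\le\lambda$. Run the plan
>
> START$(j)$, JUMP$(A\sigma B^{j+\lambda})$, JUMP$(A\sigma B^{j+2\lambda})$, …, JUMP$(A\sigma B^H)$,
>
> which has $J-1$ jumps.

PLAIN equips every cube for the case that all activity concentrates there. Along any nested sequence of cubes, however, few levels can have a heavy cube that is not the heaviest among its siblings. Algorithm 4 uses this to save the logarithmic factor in (1). It runs many lightly equipped plans at different offsets and pools those that get through. Put
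$$W=\log_Bm-(d-1)\lambda,\quad \eta=\lfloor W/4\rfloor,\quad Y=(d-1)\lambda+2\eta,$$
and, when $\eta\ge1$, put $\beta(G)=2dA\,2^G/\eta$.

> **Algorithm 4:** POOLED$(H)$
>
> For every *offset* $j\in\{1,\dots,\eta\}$, and all positive integers $g_1,\dots,g_{d-1}$ with sum at most $\lceil\log_2\eta\rceil+d$, put $G_i=g_1+\dots+g_i$ and $x_i=j+G_i+i\lambda$. Run the following plan.
>
> 1. START$(j)$.
> 2. For $i=1,\dots,d-1$: FOLLOW repeated $g_i-1$ times, then SPLIT, then JUMP$(\lceil\beta(G_i)\sigma B^{x_i}\rceil)$.
> 3. FILL.

A **FILL** job is in charge of a cube $Q$ of level $y=x_{d-1}$, and has budget $\lceil B^{d(H-y)}/\eta\rceil$. An offset *reaches* a cube $Q^*$ of level $Y$ if a FILL job in one of its plans is in charge of a cube containing $Q^*$.

If $\widetilde{\mathrm{opt}}_m<20R$ at its checkpoint, the FILL job stays at its base. Otherwise, for each $Q^*\subseteq Q$ of level $Y$, it computes the rank $a$ of its offset among the offsets that reach $Q^*$. It takes as destinations the corners $z$ of the level-$H$ cubes in $Q^*$ whose first coordinate satisfies
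$$z_1/R\equiv a\pmod{\lceil\eta/2\rceil}.$$

Let $\eta_0\ge1$ be a constant such that $\lceil\log_2\eta\rceil+d\le\eta$ for all $\eta\ge\eta_0$. **The controller runs POOLED$(H)$ if $\eta\ge\eta_0$ and $\sigma\le B^\eta$, and PLAIN$(H)$ otherwise.** In the first case,
$$(d-1)\lambda\le y\le Y\le H-\eta,\qquad H\le d\lambda,\qquad \eta\le\lambda.\tag{4}$$
So a FILL job has period at most $R/B$. Which offsets reach $Q^*$ depends only on the active cubes of levels at most $Y$. This information is constant during the job's epoch and is known at its checkpoint. Hence the controller is online.

## IV. Analysis

*Lemma 4.1:* If $\mathcal A$ has speed $w\ge1$ and cost $f(t)$, then REFINE$(\mathcal A,g)$ has speed at most $3w$ and cost at most $2f(t)/g$.

*Proof:* The function $f$ is $2w$-Lipschitz, which gives the speed. The closed balls of radius $f$ around the old servers have a connected union, which contains all clients and all new servers. This union is covered by the closed balls of radius $f/g$ around the new servers. So the smaller balls have a connected intersection graph and cover the clients. ■

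*Lemma 4.2:* DISPATCH executes an admissible plan at speed $O(u)$, with a number of servers proportional to its size. At every $t\in[0,13]$, some server is at the origin and $b(C(t))=O(\mathrm{opt}_m(t))$. At every time $t$ within $\tau_\nu/2$ of an epoch of $\nu$, each destination for that epoch is within $O(\mathrm{opt}_m(t))$ of a server.

*Proof:* The number of servers follows from the definition of a crew. The speed follows from (F3) and (3). Each post other than the root owns a path of length $\delta$ below it. These paths have disjoint interiors, so there are at most $n_\nu+1$ posts.

A shift is busy only during $3I$, so three shifts suffice. A child has period at most $\tau/2$, so its work for the epochs inside $I$ falls between Steps 3 and 5.

Every point of $T$ has a post at most $2\delta$ above it, and consecutive posts are $\delta$ apart. Since the walkers share one speed, all posts above a walker are occupied. So throughout $3I$, every relay and every child crew is joined to the base by hops of length at most $2\delta$. By (3), $\delta=O(\mathrm{opt}_m(t))$. Induction over the plan proves the claims. ■

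*Lemma 4.3:* There is a constant $A$ for which the following hold.

(a) At most $AB^x$ cubes of level $x\le\lambda$ are active at any time. At a time of scale $s_H$, at most $A\sigma B^x$ cubes of level $x\le H$ are active.

(b) At a time of scale $s_H$, pairwise disjoint cubes of levels at most $H-\lambda$ have total weight at most $A$.

(c) Let $Z$ consist of a point within $O(u)$ of the origin and the corners of $O(m)$ cubes of one level, all active during an epoch $I$ of that level. Then $\mathrm{mst}(Z)=O(m\,\mathrm{opt}_m(t))$ for all $t\in3I$.

*Proof:* (a) Apply (F2) to the trees of Lemma 2.1(a) for $u$ and for $m$ servers. The first has length $O(u)$ and is within $O(1)$ of the clients. The second has length $O(\sigma u)$ and is within $O(R)$ of the clients.

(b) Let $\Gamma$ be the second tree with a segment of length $u$ attached. Let $Q$ have level $x$, and put $s=s_{x+\lambda}\in[R,1]$. Each active cube of side $s$ has length at least $s$ of $\Gamma$ within distance $O(s)$. These neighborhoods have bounded overlap. Since $w(Q)$ equals $s/(\sigma u)$ times the number of such cubes in $Q$,
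$$w(Q)=O\big(\mathrm{length}(\Gamma\cap Q^+)/(\sigma u)\big),$$
where $Q^+$ is an $O(s)$-neighborhood of $Q$.

Divide the given cubes into at most $d$ groups, with levels in $[i\lambda,(i+1)\lambda)$. In group $i$, each cube has side at least $s_{(i+1)\lambda}$ and is enlarged by $O(s_{(i+1)\lambda})$. The cubes are disjoint, so the sets $Q^+$ have bounded overlap. Summing proves (b).

(c) Let there be $N$ cubes, of side $s$. Join $Z$ to the tree for $m$ servers at time $t$. The total length is $O(m\,\mathrm{opt}_m+u+N(s+\mathrm{opt}_m))$, and $u=O(m\,\mathrm{opt}_m)$ by (2). If $s\le\mathrm{opt}_m$, use $N=O(m)$. Otherwise (F2) gives $Ns=O(u+m\,\mathrm{opt}_m)$. Now apply (F1). ■

*Lemma 4.4:* All plans run by the controller are admissible. PLAIN$(H)$ has size $O(\Pi(m)/\sigma)$. The plans of POOLED$(H)$ have total size $O(\Pi(m)/(\sigma\eta^{d-1}))$.

*Proof:* The diameter condition in (3) follows from the choice of periods. For FOLLOW and SPLIT, the length condition holds because $\mathrm{mst}(Z)=O(u)$. For START and JUMP it follows from Lemma 4.3(c): each selects $O(m)$ cubes, because $\beta(G_i)=O(1)$ and $\sigma B^H=m$.

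If a FILL job leaves its base, then $\mathrm{opt}_m\ge2R$ at its checkpoint, so $\mathrm{opt}_m\ge R$ throughout $3I$. In each $Q^*$, its destinations form $O(B^{H-Y}/\eta)$ parallel slices. Each slice is a grid of $B^{(d-1)(H-Y)}$ points with spacing $R$. Joining the slices, and joining $Q^*$ to a neighbor, adds length $O(RB^{H-Y})$. Since $B^{H-Y}\ge\eta$, we get $\mathrm{mst}(Z)=O(RB^{d(H-y)}/\eta)$, as required.

In PLAIN we have $J\le d$. For $J\ge2$ the size is
$$O\Big(mB^j\prod_{i=1}^{J-2}\sigma B^{j+i\lambda}\Big)=O\Big(\frac1\sigma\prod_{i=0}^{J-1}\frac m{u^i}\Big)=O(\Pi(m)/\sigma).$$
For $J=1$ the size is $m$ and $\sigma=m/u$, so the same bound holds.

Now fix one plan of POOLED and let $G=G_{d-1}$. Its $i$th JUMP has $O(2^G\sigma B^{j+G+i\lambda}/\eta)$ children, and its FILL jobs have depth $G+d$. Up to a constant factor, the FILL jobs contribute at most
$$3^GB^j\prod_{i=1}^{d-1}\frac{2^G\sigma B^{j+G+i\lambda}}{\eta}\cdot\frac{B^{d(H-j-G-(d-1)\lambda)}}{\eta}=\Big(\frac{3\cdot2^{d-1}}B\Big)^G\frac{\Pi(m)}{\sigma\eta^d}\le2^{-G}\frac{\Pi(m)}{\sigma\eta^d}$$
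to the size. Here we used $\Pi(m)=m^du^{-d(d-1)/2}$.

By (4), the children of a last JUMP have total budget at least $\sigma B^yB^{d(H-y)}/\eta^2\ge mB^\eta/\eta^2\ge m$. The factors $3^{\mathrm{depth}}$ along a root path form a geometric series. So the other jobs increase the size by at most a constant factor. Finally, there are $\eta$ offsets, and $\sum_{g_1,\dots,g_{d-1}}2^{-G}\le1$. ■

*Lemma 4.5:* At a time $t\in[1,12)$ of scale $R=s_H$, every client is within $O(R)$ of a current destination.

*Proof:* Fix a client, and let $Q_x$ be the cube of level $x$ that contains it. All these cubes are active. In PLAIN, Lemma 4.3(a) shows that no active cube is left out, so the corner of $Q_H$ is a destination.

In POOLED, we have $\mathrm{opt}_m\ge28R$ at the checkpoints of the FILL jobs, so they all pass their test. It suffices to show that at least $\eta/2$ offsets reach $Q_Y$. Their ranks then cover all residues, and the corner of $Q_H$ is a destination.

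Call a level $x\in[1,H-\lambda]$ *minor* if $Q_x$ is not the subcube that FOLLOW selects in $Q_{x-1}$. The selected siblings at minor levels are pairwise disjoint, and each is at least as heavy as the corresponding $Q_x$. By Lemma 4.3(b),
$$\sum_{x\text{ minor}}w(Q_x)\le A.\tag{5}$$

For an offset $j$, start at level $j$ and perform $d-1$ rounds. In a round, descend one level at a time, at least once, until the current level $x$ is minor or satisfies $w(Q_x)\le\beta(G)$. Here $G$ counts the single steps made so far in all rounds. If then $w(Q_x)>\beta(G)$, the offset *fails*. Otherwise descend $\lambda$ further levels and end the round.

Every weight is at most $A$. So once $G\ge\log_2\eta$, every step ends its round. Hence $G\le\lceil\log_2\eta\rceil+d$ throughout, and we never pass level $Y$.

Suppose that $j$ does not fail, and let $g_i$ be the number of single steps in round $i$. The corresponding plan follows the cubes $Q_x$. Indeed, FOLLOW is used only at levels that are not minor, SPLIT selects every subcube, and $w(Q_x)\le\beta(G_i)$ means that the next JUMP selects all active subcubes. So $j$ reaches $Q_Y$.

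Suppose that $j$ fails in round $i$ at the minor level $x$. Then $x=j+G+(i-1)\lambda$ for some $G\ge1$ with $2^G<\eta\,w(Q_x)/(2dA)$. For given $i$ and $x$, this leaves at most $\eta\,w(Q_x)/(2dA)$ values of $G$, and hence of $j$. Summing over $i$ and $x$ with (5) shows that at most $\eta/2$ offsets fail. ■

*Proposition 4.6:* Let $d\ge2$, and let $B\le u\le m$ be powers of $B$. There is an online controller with $O(\Pi(m)/\hbar(m)^{d-1})$ servers, speed $O(u)$, and cost $O(\mathrm{opt}_m(t))$ at all times.

*Proof:* First let $m\le u^d$. All plans of all phases keep a server at the origin, so Lemmas 4.2, 4.4 and 4.5 give the speed and the cost. To count servers, sum the sizes in Lemma 4.4 over $\sigma=1,B,B^2,\dots$. If $\eta<\eta_0$, then $\hbar(m)=O(1)$ and the sum is $O(\Pi(m))$. Otherwise $\hbar(m)=\Theta(\eta)$, and the sum is $O(\Pi(m)(B^{-\eta}+\eta^{1-d}))$.

For $m>u^d$, apply REFINE with $g=m/u^d$ to the controller for $u^d$. The cost is $O(\mathrm{opt}_{u^d}/g)=O(\mathrm{opt}_m)$. Moreover $\Pi(m)=g^d\,\Pi(u^d)$ and $\hbar(m)=\hbar(u^d)$. ■

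*Theorem 4.7:* For every fixed $d\ge1$, every $k\ge1$ and every $v\ge3$, there is a deterministic online controller with $k$ servers, speed $v$ and ratio $O(\rho(k,v))$. Each of its decisions takes a number of operations on real numbers that is polynomial in $n$ and $k$.

*Proof:* Unused servers travel with a used one. A single server that follows $p_1$ has cost at most $(k+1)\,\mathrm{opt}_k$. Refining it with $g=\Theta(k^{1/d})$, when $k$ is large enough, gives speed 3 and ratio $O(k^{1-1/d})$. This settles the cases $d=1$ and $\min\{k,v\}=O(1)$.

Otherwise, let $c$ be a large constant and put $k'=k/c$. Let $u$ be the largest power of $B$ with $u\le\min\{k,v\}/c$. Let $m$ be the least power of $B$ with $m\ge k'/\rho(k',u)$, and note that $m\ge u$. Lemma 2.2 with $a=1-1/d$ gives $\Pi(m)/\hbar(m)^{d-1}=O(k')$ and $m=O(k')$.

For large $c$, the controller of Proposition 4.6 therefore has at most $k$ servers and speed at most $v$. By Lemma 2.1(b), its ratio is $O(k/m)=O(\rho(k,v))$.

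There are $O(k)$ jobs. A decision requires only listing active cubes, simulating the selections of other jobs, and computing spanning trees and the estimates of Lemma 2.1(c). ■

## V. Lower Bound

We construct many target sites, each with its own client. The clients move along a tree, of which only a short part is in use. They reveal the true target so late that a server can be ready for only one site.

Let $d\ge2$, $v=u=B^\lambda$ with integer $\lambda\ge1$, and $m=B^H\ge u$ with integer $H$. In this section put
$$X=H-\lambda,\qquad W=\max\{0,H-(d-1)\lambda\},\qquad \eta=\min\{\lambda,W\}.$$
Then $W\le X$ and $\eta+1=\Theta(\hbar(m))$.

### A. The Sites

For integers $x\ge0$, let $\delta(x)$ be the distance from $x$ to $[0,\eta]+\lambda\mathbb Z$. Define
$$f_i(x)=\min\{1,2^{\delta(x)}B^{x+i\lambda-H}\},\qquad F(x)=B^x\prod_{i=1}^{d-1}\frac{f_i(x)}{f_i(0)}.$$
Each $f_i(x+1)/f_i(x)$ is a power of two in $[1,2B]$. So $\kappa_x=F(x+1)/F(x)$ is an integer, and it has the following properties.

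- For $x<W$, $\kappa_x=B^d$, because $\delta$ vanishes on $[0,W]$.
- For $x\ge W$, $\kappa_x\le B(2B)^{d-2}\le(B/2)^d$, because $f_{d-1}(x)=1$.
- For $x\ge X$, $\kappa_x=B$, because $f_i(x)=1$ for all $i\ge1$.

Since $f_i(y+\lambda)=f_{i+1}(y)$, we also have
$$B^y\frac{F(y+\lambda)}{F(y)}=B^{y+\lambda}\frac{f_d(y)}{f_1(y)}\le\max\{B^{y+\lambda},\,2^{-\delta(y)}m\}.\tag{6}$$

Let $b_x=B$ for $x<W$, and $b_x=B/2$ otherwise. Choose a digit set $D_x\subseteq\{0,\dots,b_x-1\}^d$ of size $\kappa_x$. Define gaps and widths by
$$\gamma_x=\max\{1,B^x\min\{1,2^{x-W}\}\},\qquad \Delta_0=0,\qquad \Delta_{x+1}=\Delta_x+(b_x-1)(\Delta_x+\gamma_x).$$
Then $\Delta_x\le3B^x$. Indeed, $\Delta_{x+1}\le b_x(\Delta_x+\gamma_x)$. For $x\le W$ this gives $\Delta_x/B^x\le\sum_{i<W}\gamma_i/B^i\le3$, and for $x\ge W$ it gives $\Delta_{x+1}/B^{x+1}\le(3+1)/2$.

The *sites* are the points
$$z=4aB^Xe_1+\sum_{x<X}(\Delta_x+\gamma_x)a_x,\qquad a\in\{0,\dots,(\eta+1)u-1\},\quad a_x\in D_x,$$
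where $e_1$ is the first unit vector. There are $(\eta+1)uF(X)=(\eta+1)\Pi(m)$ sites. We call $a$ the *copy* of $z$. Sites in copies $a\ne a'$ are at least $|a-a'|B^X$ apart. Two sites in one copy *split at $x$* if $x$ is the highest position where their digits differ. They are then at least $\gamma_x\ge1$ apart.

An *$x$-cluster* consists of the $F(x)$ sites with given $a,a_x,\dots,a_{X-1}$. Its *anchor* is the corresponding partial sum. For $x<X$, join this anchor to the anchor of the enclosing $(x+1)$-cluster by an *$x$-edge*. Join the anchors of the copies by a straight *trunk*, of length $O((\eta+1)m)$. The path from a site through the end of its $y$-edge has length at most $\sqrt d\,\Delta_{y+1}=O(B^y)$.

### B. The Trajectories

Each site has one client, which moves on the path from that site to the trunk. A client with *lag* $\ell$ is at path distance $\ell$ from its site, or at the trunk if the path is shorter.

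Put $\tau_x=\gamma_x/(6u)$, which is nondecreasing in $x$. For a site $z$ in copy $a$, *scenario $z$* ends at time $T_z=(a+1)\tau_X$. It is defined as follows.

1. Until time $a\tau_X$, every client in copy $a'$ has lag $|t-a'\tau_X|+\tau_X$.
2. After that, the clients outside copy $a$ stop. The client of $z$ has lag $T_z-t$. A client whose site splits from $z$ at $x$ has lag $\max\{T_z-t,\tau_x\}$.

All clients stop at time $T_z$. The lags are 1-Lipschitz, and clients of different copies never meet. At time $T_z$ there is a client at $z$.

*Lemma 5.1:* Fix a deterministic online controller of speed $u$ and one of its servers. There is at most one site $z$ such that, in scenario $z$, this server is closer than $1/4$ to $z$ at time $T_z$.

*Proof:* Let $z\ne z'$. If they split at $x$, their scenarios agree until $\tau_x$ before the end. The server's two final positions then differ by at most $2u\tau_x=\gamma_x/3$.

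If they lie in copies $a<a'$, the scenarios agree until time $a\tau_X$. The final positions then differ by at most $u(a'-a+2)\tau_X\le(a'-a)B^X/2$.

In both cases the difference is at most $\|z-z'\|/2$. Being closer than $1/4$ to both sites would force $\|z-z'\|<1$, which is false. ■

*Lemma 5.2:* At the end of each scenario, the trunk and the paths from the clients to the trunk have a union of length $O((\eta+1)m)$.

*Proof:* Fix the scenario $z$ and a level $y<X$. A $y$-edge is used only if its cluster has a client with lag $O(B^y)$.

Put $e=\max\{0,W-y-\lambda\}$, so that $\gamma_x\ge2^{-e}B^x$ for all $x\ge y+\lambda$. If such a client splits from $z$ at $x$, then $B^x=O(2^eB^{y+\lambda})$. If it lies in another copy $a'$, then $|a-a'|B^X=O(B^{y+\lambda})$.

So there is $x^*\ge y+\lambda$, with $B^{x^*}=O(2^eB^{y+\lambda})$, such that all these clients belong to the $x^*$-cluster of $z$ if $x^*\le X$, and to $O(B^{x^*-X})$ copies otherwise. Either set is a union of $y$-clusters. It has $O(F(x^*))=O(2^{de}F(y+\lambda))$ sites, because $\kappa_x\le B^d$ for all $x$. The used $y$-edges therefore have total length
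$$O\big(2^{de}B^yF(y+\lambda)/F(y)\big).$$

If $e>0$, then $B^yF(y+\lambda)/F(y)=B^yu^d=B^{-e}m$. The bound is $O(2^{-de}m)$, and these terms sum to $O(m)$.

The levels with $e=0$ are at most $(d-1)\lambda$ consecutive integers below $X$. Over one period of $\delta$, the sum of $2^{-\delta(y)}$ is at most $\eta+3$. By (6), these terms sum to $O((\eta+1)m)$. ■

*Theorem 5.3:* For every fixed $d\ge1$, every $k\ge1$ and every $v\ge3$, every randomized online controller with $k$ servers and speed $v$ has ratio $\Omega(\rho(k,v))$. This holds already for $n=O(k)$.

*Proof:* Every ratio is at least 1, and a higher speed only helps the controller. So we may assume that $d\ge2$, that $v=u$ is a power of $B$, and that $k\ge u$.

Apply Lemma 2.2 with $a=-1/d$, and with a large constant multiple of $k$ in place of $k$. This gives a power $m\ge u$ of $B$ with
$$2k\le(\eta+1)\Pi(m)=O(k),\qquad (\eta+1)m=O(k/\rho(k,v)).$$
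For each choice of the random bits, Lemma 5.1 shows that the final cost is below $1/4$ in at most $k$ scenarios. Hence some scenario $z$ has expected final cost at least $1/8$. By Lemmas 5.2 and 2.1(b), $\mathrm{opt}_k(T_z)=O(1/\rho(k,v))$. ■

## VI. Known Trajectories

We now let the controller read the whole input in advance.

*Proposition 6.1:* Let $d\ge2$, and let $B\le u<m$ be powers of $B$. With known trajectories, $O(m^2/u)$ servers of speed $O(u)$ can maintain cost $O(\mathrm{opt}_m(t))$. For $d=2$, $O(m^2/(u\log(m/u)))$ servers suffice.

*Proof:* Work in one phase and put $r=u/m$. By (2), $r\le\mathrm{opt}_m(t)$.

**Any dimension.** Cover $[0,12]$ by the times $a_0=0$ and $a_{i+1}=a_i+\mathrm{opt}_m(a_i)/2$. Let $Z$ consist of the origin and the sets $S$ of Lemma 2.1(c) at these times. Every client is within $O(\mathrm{opt}_m(t))$ of $Z$ at each $t\le12$. Also $\mathrm{diam}\,Z=O(u)$ and
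$$\mathrm{mst}(Z)=O\Big(m\sum_i\mathrm{opt}_m(a_i)\Big)=O(m).$$
So a single job with destinations $Z$ and budget $m/r=m^2/u$ is admissible. Apply Lemma 4.2.

**The plane: a mesh.** Choose a power $s$ of $B$ with $r\le s\le1/B$ and $s=\Theta(\sqrt r)$. Take the tree of Lemma 2.1(a) for $u$ servers at time 0. It is within 1013 of every client throughout the phase.

Let $M$ be the union of the boundaries of all squares of the $s$-grid within distance 2000 of this tree. It is connected, contains the origin, and has length $O(u/s)$. In its path metric $\mathrm{dist}_M$ it has diameter $O(u)$. We run one job whose destinations are spaced $r$ apart along $M$, with budget $O(u/(sr))=O(m\sqrt{m/u})$. By Lemma 4.2, any further server that moves on $M$ during $[1/2,25/2]$ stays connected within range $O(\mathrm{opt}_m(t))$.

**Demands.** For an $s$-epoch $I$, let $R_I$ be the largest power of $B$ that is at most $\min\{s,\min_{3I}\mathrm{opt}_m\}$. Then $R_I\ge r$. If $R_I=s$, the mesh covers the clients during $I$. Otherwise $\mathrm{opt}_m<BR_I\le s$ at some time in $3I$. So some tree $\Gamma_I$ of length $O(mR_I)$ is within $3s$ of every client at the start of $I$.

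Fix $R<s$. A *demand* $\alpha$ is a pair $(Q,I)$, where $R_I=R$ and the grid square $Q$ contains a client at some time in $I$. Write $q_\alpha$ for the corner of $Q$ and $t_\alpha$ for the start of $I$.

A team of $(s/R+1)^2$ servers gathered at $q_\alpha$ can serve this demand. During the $s$ time units before $I$, it expands by dilation to a grid of spacing $R$ on $Q$. During the $s$ time units after $I$, it contracts. It stays connected to $q_\alpha$ within range $R\le\mathrm{opt}_m(t)$.

Define a partial order on demands by
$$\alpha\prec\alpha'\iff t_{\alpha'}-t_\alpha\ge3s+\mathrm{dist}_M(q_\alpha,q_{\alpha'})/40.$$
One team can serve a whole chain by moving on $M$ at speed $O(u)$, leaving the origin at time $1/2$ and returning by time $25/2$. By Dilworth's theorem [15], a finite partial order splits into as many chains as its largest antichain has elements.

**Antichains.** Consider an antichain with $N\ge1$ elements. Each square occurs in it at most three times. Fix an element $\omega$, and let $\Gamma$ be the tree of its epoch with a segment of length 24 attached. Put $\ell_\alpha=|t_\alpha-t_\omega|+s\le12$.

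The corner $q_\alpha$ is within $6\ell_\alpha$ of $\Gamma$. So the disk $U_\alpha$ of radius $7\ell_\alpha$ around $q_\alpha$ contains length at least $\ell_\alpha$ of $\Gamma$.

Suppose that $U_\alpha$ meets $U_{\alpha'}$, where $\ell_\alpha\ge\ell_{\alpha'}$. Then $\|q_\alpha-q_{\alpha'}\|\le14\ell_\alpha\le168$. A staircase path between the corners lies in $M$, so $\mathrm{dist}_M(q_\alpha,q_{\alpha'})\le20\ell_\alpha$. Incomparability gives $|t_\alpha-t_{\alpha'}|<3s+\ell_\alpha/2$, and hence $\ell_\alpha\le2\ell_{\alpha'}+6s\le8\ell_{\alpha'}$.

Thus the disks through any one point have radii $\Theta(\ell)$ for a common $\ell$, and there are $O(\ell^2/s^2)$ of them. It follows that
$$\sum_\alpha\frac1{\ell_\alpha}\le\int_\Gamma\sum_\alpha\frac{\mathbf 1_{U_\alpha}}{\ell_\alpha^2}=O(mR/s^2).\tag{7}$$

On the other hand, all times $t_\alpha$ lie in $[1,12]$. For $0<\tau\le1$, cut this interval into at most $12/\tau$ pieces of length at most $\tau$. By Cauchy–Schwarz, at least $N^2\tau/12$ ordered pairs satisfy $|t_\alpha-t_\omega|\le\tau$. Hence
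$$\sum_{\alpha,\omega}\frac1{|t_\alpha-t_\omega|+s}\ge\int_s^1\frac{N^2\tau}{12(\tau+s)^2}\,d\tau\ge\frac{N^2}{48}\ln\frac1s.$$
Summing (7) over $\omega$ now gives $N=O(mR/(s^2\log(1/s)))$.

The teams for $R$ therefore use $O(m/(R\log(1/s)))$ servers. Summing over the powers $R\ge r$ of $B$, and adding the mesh, proves the bound. ■

*Theorem 6.2:* For every fixed $d\ge2$ there is a constant $v_0$ such that, for all $k\ge1$ and $v\ge v_0$, the optimal ratio with known trajectories is
$$\Theta\Big(1+\sqrt{\frac{k/v}{\log(2+k/v)}}\Big)\ \text{ if }d=2,\qquad \Theta\big(1+\sqrt{k/v}\big)\ \text{ if }d\ge3.$$
The upper bounds are deterministic, and the lower bounds allow randomization.

*Proof:* If $k=O(v)$, use Theorem 4.7. Otherwise apply Proposition 6.1 with $u=\Theta(v)$, taking $m=\Theta(\sqrt{kv\log(k/v)})$ for $d=2$ and $m=\Theta(\sqrt{kv})$ for $d\ge3$. The ratio is $O(k/m)$, which gives the upper bounds.

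For the lower bounds, let $D=\min\{d,3\}$ and $w=B^X$ with integer $X\ge1$. Put $\Lambda=\lceil v\rceil wX$ if $D=2$, and $\Lambda=\lceil v\rceil w^2$ if $D=3$. The sites are the integer points of $[0,\Lambda)\times[0,w)^{D-1}$. Take the least $X$ that gives at least $2k$ sites, so that $\Lambda w^{D-1}=\Theta(k)$.

Join each site to a trunk on the first axis by rounding its coordinates down to multiples of $B,B^2,\dots,B^X$ in turn. The $y$-edges, which round from multiples of $B^y$ to multiples of $B^{y+1}$, have length $O(B^y)$. Give the client of site $z$ the lag $|t-z_1/(2v)|$.

At time $t$, a $y$-edge lies between a client and the trunk only if some site below it has $|z_1-2vt|=O(vB^y)$. There are $O(v(w/B^y)^{D-1})$ such edges. Summing over $y<X$, the clients always lie on a tree of length $O(\Lambda)$. So $\mathrm{opt}_k(t)=O(\Lambda/k)$.

The client of $z$ visits $z$ at time $z_1/(2v)$. Between the visits to $z$ and $z'$, a server moves at most $\|z-z'\|/2$. So each server is closer than $1/4$ to at most one site at the time of its visit. Some visit therefore has expected cost at least $1/8$, and the ratio is $\Omega(k/\Lambda)=\Omega(w^{D-1})$. Finally, $w^2\log w=\Theta(k/v)$ if $D=2$, and $w^4=\Theta(k/v)$ if $D=3$. ■

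## VII. Conclusion

We have determined, up to factors depending only on the dimension, the worst-case range that a speed limit costs a connected team of robots. The online result covers all $v\ge3$, and the result for known trajectories covers all $v\ge v_0$.

Our model assumes centralized control, continuous observation, and no obstacles or collisions. The constants in the controllers are large, and we have not tried to reduce them. It remains open to find the optimal ratio for speeds close to that of the clients, and for missions with far fewer clients than servers.
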